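# Two-hidden-layer ramp networks by rounding to the integer lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of Cheang's (2010) theorem on the approximation, by two-hidden-layer ramp networks, of functions of finite variation \(V_f\) with respect to ellipsoids. One explicit node equals the indicator of a ball at every point of \(\mathbb Z^d\), and monotonicity then determines it everywhere outside a thin shell. Averaging \(T_1\) such nodes, each fed by \(T_2\) ramps, gives an \(L_2\) error of at most \(V_f/\sqrt{T_1}+2V_fd^{5/4}/\sqrt{T_2}\). This implies Cheang's bound, whose second term has order \(V_fd/T_2^{1/4}\), and it needs no condition on \(T_2\) or on the slopes of the ramps.

## 1. Introduction

Let \(\mathcal S\subset\mathbb R^d\) be a bounded set of Lebesgue measure \(\mu(\mathcal S)>0\), and let \(\|\cdot\|_2\) be the \(L_2\) norm for the uniform probability measure on \(\mathcal S\). Write \(\mathcal E\) for the class of ellipsoids \(E\), with arbitrary centers, such that \(\mu(E)\le\mu(\mathcal S)\). The functions to be approximated are those of finite variation \(V_f\) with respect to \(\mathcal E\), as defined in Section 4. The approximants are the networks

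\[
f_{T_1,T_2,v_1,v_2}(x)=\sum_{i=1}^{T_1}c_i\,\phi_{v_1}\Big(\sum_{j=1}^{T_2}\omega_{ij}\,\phi_{v_2}(a_{ij}\cdot x-b_{ij})-d_i\Big), \tag{1}
\]

where \(a_{ij}\in\mathbb R^d\) and \(b_{ij},c_i,d_i,\omega_{ij}\in\mathbb R\) are free parameters, and the ramp sigmoid of slope \(v>0\) is

\[
\phi_v(z)=\phi(vz),\qquad \phi(z)=\min\{\max\{z,0\},1\}.
\]

A function of the form that multiplies \(c_i\) in (1) will be called an *outer node*. It takes values in \([0,1]\).

Cheang [4, Theorem 6.1] showed that the parameters can be chosen so that

\[
\|f-f_{T_1,T_2,v_1,v_2}\|_2\le\frac{2V_f}{\sqrt{T_1}}+2V_f\bigg(328\,d\sqrt{\frac{d(d+1)}{T_2}}\bigg)^{1/2}, \tag{2}
\]

assuming certain lower bounds on \(v_1\) and \(v_2\), together with

\[
70\sqrt{d(d+1)/T_2}\le\tfrac12\big(e^{-1/4}-e^{-1/2}\big). \tag{3}
\]

The main task is to approximate the indicator of a ball by one outer node. In [4], which builds on the work of Cheang and Barron [5] for step activations, the ball is viewed as a level set of a Gaussian. That proof passes through a Fourier representation, an approximation of cosines by ramps, a uniform sampling bound from Vapnik–Chervonenkis theory, and estimates of Hausdorff distances.

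The earlier construction closest to ours is that of Safran and Shamir [9, Theorem 2], following Eldan and Shamir [6]. They approximate the square of each coordinate, add the results, and compose with an approximate threshold. The idea of working with the sum of squares one coordinate at a time is taken from them. Their argument rests on a univariate approximation property of the activation and has to reconcile the errors of the two layers. Its constant depends on the underlying distribution, so further work is needed to make it uniform over ellipsoids.

The proof below has no error estimate for either the square or the threshold, and no tolerance to tune. Both are computed *exactly* on integers: the first \(n\) odd numbers add up to \(n^2\), and a ramp evaluated at an integer is a step. The rest is rounding, as in Gauss's classical count of the lattice points in a disc. Our inner function is the familiar piecewise-linear interpolant of the square (weights of the same kind appear in [3]), but the main proof uses only its monotonicity and its values at integers. For the outer layer we use, and write out, the sampling argument of Maurey [8], which is also associated with Jones [7] and Barron [2].

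Section 2 treats the ball and Section 3 the ellipsoid. Section 4 proves the theorem and deduces (2). Section 5 contains two by-products that are not needed for the proof.

## 2. Approximation of the ball

For an integer \(m\ge0\), define

\[
q(t)=\sum_{j=0}^{m-1}(2j+1)\big[\phi(t-j)+\phi(-t-j)\big],\qquad
N(y)=\phi\Big(m^2-\sum_{k=1}^d q(y_k)\Big), \tag{4}
\]

where \(t\in\mathbb R\) and \(y\in\mathbb R^d\). The Euclidean norm is denoted by \(|\cdot|\).

**Lemma 2.1.** *We have \(N(y)=1\) if \(|y|\le m-\sqrt d\), and \(N(y)=0\) if \(|y|\ge m+\sqrt d\).*

**Proof.** The bracket in (4) equals \(\phi(|t|-j)\), so \(N\) is a nonincreasing function of each \(|y_k|\). For an integer \(n\), the value \(q(n)\) is the sum of the first \(\min\{|n|,m\}\) odd numbers, namely \(\min\{n^2,m^2\}\). Hence, for \(z\in\mathbb Z^d\), the sum \(\sum_kq(z_k)\) is at most \(m^2-1\) if \(|z|<m\), and at least \(m^2\) otherwise. That is,

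\[
N(z)=\mathbb 1_{\{|z|<m\}}\qquad(z\in\mathbb Z^d).
\]

Rounding each coordinate of \(y\) up or down moves \(y\) by less than \(\sqrt d\). If \(|y|\le m-\sqrt d\), round away from zero. The resulting lattice point \(z\) has \(|z|<m\), so \(N(y)\ge N(z)=1\). If \(|y|\ge m+\sqrt d\), round toward zero. Then \(|z|>m\), so \(N(y)\le N(z)=0\). □

## 3. Approximation of an ellipsoid

Fix an integer \(T_2\ge1\) and slopes \(v_1,v_2>0\), and put

\[
m=\lfloor T_2/(2d)\rfloor,\qquad R=m+\sqrt d .
\]

**Lemma 3.1.** *For each \(E\in\mathcal E\) there is an outer node \(g_E\) with \(\|\mathbb 1_E-g_E\|_2^2\le 2d^{3/2}/R\).*

**Proof.** Write \(E=\{x:|L(x)|\le R\}\) with \(L\) an affine bijection, and set \(g_E=N\circ L\). This is an outer node: it uses \(2dm\le T_2\) inner ramps, any spare ones receive weight zero, and the identity \(\phi(z)=\phi_v(z/v)\) supplies the prescribed slopes.

By Lemma 2.1, \(|\mathbb 1_E-g_E|\) vanishes outside the shell \(R-2\sqrt d<|L(x)|\le R\), and on the shell it is at most 1. Affine bijections preserve ratios of volumes, so the shell occupies a fraction

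\[
1-\max\{1-2\sqrt d/R,\,0\}^d\le 2d^{3/2}/R
\]

of \(E\), by Bernoulli's inequality. The claim follows because \(\mu(E)\le\mu(\mathcal S)\). □

## 4. The bound for two-layer nets

Let \(K\) be the closed convex hull in \(L_2\) of \(\{\pm\mathbb 1_E:E\in\mathcal E\}\). The variation of \(f\) with respect to \(\mathcal E\) is

\[
V_f=\inf\{V>0:f/V\in K\}.
\]

Since \(K\) lies in the unit ball, \(\|f\|_2\le V_f\). Since \(K\) is closed, \(f/V_f\in K\) whenever \(0<V_f<\infty\).

**Theorem 4.1.** *Let \(V_f<\infty\). For all integers \(T_1,T_2\ge1\) and all \(v_1,v_2>0\), there is a network (1) such that*

\[
\|f-f_{T_1,T_2,v_1,v_2}\|_2\le\frac{V_f}{\sqrt{T_1}}+\frac{2V_f\,d^{5/4}}{\sqrt{T_2}}. \tag{5}
\]

*If \(T_2\ge d\), and in particular if (3) holds, this network satisfies (2).*

**Proof.** If \(V_f=0\), use the zero network. Otherwise we may assume by scaling that \(V_f=1\). Put \(\delta=(2d^{3/2}/R)^{1/2}\) and \(\epsilon=2d^{5/4}/\sqrt{T_2}\). Then \(\delta<\epsilon\), because \(R\ge m+1>T_2/(2d)\).

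As \(f\in K\), some finite convex combination \(\sum_l p_ls_l\mathbb 1_{E_l}\), with \(s_l=\pm1\) and \(E_l\in\mathcal E\), lies within \(\epsilon-\delta\) of \(f\). By Lemma 3.1, the function \(\bar g=\sum_lp_ls_lg_{E_l}\) lies within \(\epsilon\) of \(f\).

Draw \(G_1,\dots,G_{T_1}\) independently, each equal to \(s_lg_{E_l}\) with probability \(p_l\). They have mean \(\bar g\) and norm at most 1, so

\[
\mathbb E\,\Big\|\bar g-\frac1{T_1}\sum_{i=1}^{T_1}G_i\Big\|_2^2=\frac{\mathbb E\|G_1\|_2^2-\|\bar g\|_2^2}{T_1}\le\frac1{T_1}.
\]

For some outcome, the average of the \(G_i\) is therefore within \(1/\sqrt{T_1}+\epsilon\) of \(f\). This average is a network (1), which proves (5).

Finally, (3) forces \(T_2\ge d\), and for such \(T_2\),

\[
\frac{d^{5/2}}{T_2}\le\frac{d^2}{\sqrt{T_2}}\le d\sqrt{\frac{d(d+1)}{T_2}}.
\]

Thus (5) gives (2), even with 1 in place of 328. □

**Remark.** Like [4, Theorem 6.1], the theorem places no bound on the parameters, but their sizes can be read off from (4). We have \(|c_i|=V_f/T_1\) and \(\sum_j|\omega_{ij}|=2dm^2/v_1\). Up to sign, the vectors \(v_2a_{ij}\) in use are rows of the linear part of the corresponding map \(L\). For fixed slopes, the weights inside each outer node thus grow polynomially with \(T_2\).

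## 5. Further approximation results

Apart from the rescaling of slopes, the proof used only that \(\phi\) is nondecreasing, vanishes on \((-\infty,0]\), and equals 1 on \([1,\infty)\). The step \(\mathbb 1_{\{z\ge1\}}\) has these properties, so (5) also holds for the step networks of [5].

With this activation and \(0<\epsilon<1\), Lemma 2.1, rescaled by \(1/m\), shows that thresholding a linear combination of \(2d\lceil\sqrt d/\epsilon\rceil\) half-space indicators approximates the unit ball to Hausdorff distance \(\epsilon\). The count in [5] is \(O(d^2/\epsilon^2)\). The random construction of Artstein-Avidan, Friedland and Milman [1] uses \(O(d\log(1/\epsilon)/\epsilon^2)\) half-spaces, which remains better when \(\epsilon\) is fixed and \(d\) is large.

For ramps, the usual interpolation estimate for the square improves the rate in \(T_2\) once more.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, there is a network (1) such that*

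\[
\|f-f_{T_1,T_2,v_1,v_2}\|_2\le\frac{V_f}{\sqrt{T_1}}+\frac{5V_f\,d^2}{T_2}.
\]

**Proof.** If \(T_2<2d\), the zero network suffices. Otherwise \(m\ge1\), so \(m\ge(m+1)/2>T_2/(4d)\). If \(|t|=n+u\), with an integer \(0\le n<m\) and \(0\le u\le1\), then

\[
q(t)=n^2+(2n+1)u=t^2+u(1-u),
\]

while \(q(t)=m^2\) for \(|t|\ge m\). Hence \(\min\{t^2,m^2\}\le q(t)\le t^2+\frac14\) for all \(t\).

Put \(\theta=(1+d/4)/m^2\). Then \(N(y)=0\) for \(|y|\ge m\). Also \(N(y)=1\) for \(|y|^2\le m^2(1-\theta)\), and so for \(|y|\le m(1-\theta)\). The proof of Lemma 3.1, with radius \(m\) in place of \(R\), now gives

\[
\|\mathbb 1_E-g_E\|_2^2\le d\theta\le\frac{5d^2}{4m^2}\le\frac{20d^4}{T_2^2}.
\]

The averaging argument of Theorem 4.1 applies with \(\delta=\sqrt{20}\,d^2/T_2\) and \(\epsilon=5d^2/T_2\). □
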